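\documentclass[10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{prop}{Proposition}
\allowdisplaybreaks

\begin{document}
\title{On the Number of Bins for Vector Sources in Cheap Talk:\\ Generic Failure of the Crawford--Sobel Bound on an Open Set of Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a bounded scalar source and a nonzero bias, the theorem of Crawford and Sobel says that every equilibrium of quadratic cheap talk is a quantizer and that the number of bins is bounded. For vector sources, both statements are known to fail under exact independence or symmetry. We study what happens without such coincidences. On every convex body of dimension at least two, an open and dense set of continuous positive densities has the following property: for all sufficiently large biases in some open cone, there is an equilibrium with $N$ bins for every $N$, and a quantized equilibrium with infinitely many bins. In the plane, under an explicit generic condition on the density and the direction of the bias, the largest number of bins at large bias is one, two or infinite, and a single scalar function decides which. The quantization statement, in contrast, survives in the plane. For a residual set of smooth positive densities on a planar convex body with piecewise smooth boundary, every equilibrium is quantized, for all nonzero biases at once. A nondegenerate planar Gaussian source has a non-quantized equilibrium exactly when the nonzero bias is an eigenvector of its covariance matrix.
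\end{abstract}

\section{Introduction}

In the cheap talk game of Crawford and Sobel \cite{CS}, an encoder observes a source and sends a costless message to a decoder. The two disagree about the ideal action by a commonly known bias. For a bounded scalar source, the main theorem of \cite{CS} has two parts: every equilibrium is a quantizer, and the number of bins cannot exceed a constant that depends on the bias. Sar{\i}ta\c{s}, Furrer, Gezici, Linder and Y\"uksel \cite{bins} showed that the second part needs the bounded support. Gaussian sources, and exponential sources with a positive bias, have equilibria with infinitely many bins, which run off to infinity.

This paper shows that the second part also needs the dimension to be one. For a generic source on a convex body of higher dimension, there is an open set of biases for which infinitely many bins fit inside the support, as thinner and thinner wedges. The first part of the theorem is more robust, and we prove it for generic smooth sources in the plane.

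\subsection{Problem Definition}

\subsubsection{Number of Bins}
A bound on the number of bins is sought in \cite{bins} as a step toward a finite set of equilibria on which the players could coordinate. For a vector source no bound can hold without exceptions, because a coordinate that is orthogonal to the bias and independent of the other coordinates can be revealed in full \cite{SYG}. An arbitrarily small change of the density destroys that equilibrium. This leaves two questions:
\begin{itemize}
\item For a bounded vector source with no special structure, is the number of bins bounded for each nonzero bias?
\item Which numbers of bins occur when the bias is large?
\end{itemize}

\subsubsection{Quantized Nature of Equilibria}
Scalar equilibria are quantized because distinct decoder actions are at least $2|b|$ apart, where $b$ is the bias. Vector actions can be arbitrarily close to each other, so this argument is not available.
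\begin{itemize}
\item For a vector source with no special structure, must every equilibrium still be a quantizer?
\end{itemize}

\subsection{Preliminaries}

The source $M\in\R^n$ has a density $f$ and a finite second moment. The encoder sends $X=\gamma^e(M)\in\R^n$, and the decoder takes the action $U=\gamma^d(X)\in\R^n$. Both policies are Borel functions. The costs are
\[
J^e=\E|M-U-b|^2,\qquad J^d=\E|M-U|^2,
\]
where $b\neq0$ is the bias. We write $\beta=|b|$. An equilibrium is a pair of policies each of which is a best response to the other.

The \emph{action set} $A$ is the support of the law of $U$, and the \emph{number of bins} is the cardinality of $A$. The equilibrium is \emph{quantized} if $U$ lies in a countable set almost surely. For $a\in A$, put
\[
\ell_a(m)=(m-b)\cdot a-\tfrac12|a|^2,\qquad C_a=\{m:\ \ell_a(m)\geq\ell_{a'}(m)\text{ for all }a'\in A\}.
\]
The cell $C_a$ consists of the points $m$ for which $a$ is a point of $A$ nearest to $m-b$. Since $A$ is closed, almost every $m$ lies in exactly one cell. The best responses of the two players are the nearest neighbor and centroid conditions
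\begin{equation}\label{eq:eq}
M\in C_U\quad\text{and}\quad U=\E[M|U]\qquad\text{almost surely.}
\end{equation}
Conversely, suppose that a function $U$ of $M$ satisfies \eqref{eq:eq} for some closed set $A$ containing its values. Let the encoder send $U$, and let the decoder follow every message in $A$ and map all other messages to one point of $A$. This is an equilibrium. The one-bin equilibrium $U=\E M$ always exists. Moreover, $J^e=J^d+\beta^2$ in every equilibrium, so the players rank equilibria in the same way.

Conditioning the inequality $\ell_U(M)\geq\ell_{a'}(M)$ on $U$, and using continuity, gives
\begin{equation}\label{eq:sep}
a\in C_a\quad\text{and hence}\quad 2|b\cdot(a-a')|\leq|a-a'|^2\qquad\text{for all }a,a'\in A .
\end{equation}
The last inequality is \cite[Lemma 7]{KGY}.

A \emph{convex body} is a compact convex set with nonempty interior. For a convex body $K$, let $\cD(K)$ be the set of probability densities that are continuous and strictly positive on $K$ and vanish outside $K$. It carries the supremum norm. We write $x_+=\max(x,0)$ and $\E[V;B]=\E[V1_B]$.

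\subsection{Related Literature}

The quantization theorem was extended to arbitrary scalar sources in \cite{SYG}. The number of bins was studied for exponential and Gaussian sources in \cite{bins}, and for log-concave sources in \cite{logconcave}.

For vector sources, the role of the directions orthogonal to the bias was brought out by Battaglini \cite{Battaglini}. Chakraborty and Harbaugh construct informative equilibria from symmetry \cite{CH07} and from state-independent preferences \cite{CH10}. Kaz{\i}kl{\i}, Gezici and Y\"uksel \cite{KGY} study connected sets of actions in the plane and characterize the i.i.d.\ planar sources that have linear equilibria. Theorem~\ref{thm:quant} below also covers non-quantized equilibria whose action sets are totally disconnected. S\'emirat \cite{Semirat} proves that the uniform source on a square has an informative two-message equilibrium for every bias.

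The closest work is that of Levy and Razin \cite{LR}. They bound the number of actions for planar sources when the encoder has lexicographic preferences, which formally corresponds to an infinite bias. Their requirement that all messages give the same mean in the direction of conflict appears in Section~\ref{sec:plane} as the equation $H(y)=0$. We show that such a bound on the number of actions does not pass to large finite biases. The additional bins have total probability of order $1/\beta$, so they disappear in the lexicographic limit.

Geometrically shrinking bins are known in scalar games where the bias depends on the state and points away from a state at which the players agree \cite{MS,ADM,Gordon}. That pattern guided our construction. Here the bias is constant, and the outward effect is produced by the tilt of the bin boundaries. The last step in the proof of Theorem~\ref{thm:quant}(i) is a standard transversality argument with polynomial perturbations; compare \cite{HSY}.

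\subsection{Contributions}
\begin{enumerate}[(i)]
\item In every dimension $n\geq2$, we give a condition on a single hyperplane under which all numbers of bins, including infinity, occur for large biases in an open cone (Theorem~\ref{thm:wedge}). The conclusion holds for an open and dense subset of $\cD(K)$ (Theorem~\ref{thm:generic}). Along the axis of the cone, the additional bins improve on the associated two-bin equilibrium (Proposition~\ref{prop:cost}).
\item For nearly uniform sources on thin wedges, every finite number of bins occurs for every bias in a fixed cone, however small or large (Theorem~\ref{thm:thin}).
\item For planar sources in $\cD(K)$, under a generic regularity condition, we determine the possible numbers of bins at large bias. In this setting three bins imply infinitely many (Theorem~\ref{thm:tri}).
\item For generic smooth sources on planar convex bodies with piecewise smooth boundary, all equilibria are quantized. For planar Gaussian sources we find the exact exceptions (Theorem~\ref{thm:quant}).
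\end{enumerate}

\section{Bounded Sources in Arbitrary Dimension}

In this section $n\geq2$. In orthonormal coordinates we write $m=(y,z)\in\R\times\R^{n-1}$, $M=(Y,Z)$ and $b=(b_y,b_z)$. We first express the equilibrium conditions in terms of the boundaries between consecutive bins.

\begin{fact}\label{fact:chain}
Let $g_1,\dots,g_{N-1}$ be affine functions of $z$ with gradients $s_k$, and let $u_k=(v_k,\xi_k)$, $1\leq k\leq N$, be points of $\R^n$. For $k<N$, put
\[
h_k=g_k(\xi_k)-v_k,\quad l_{k+1}=v_{k+1}-g_k(\xi_{k+1}),\quad
\Delta_k=\frac{h_k+l_{k+1}}{1+|s_k|^2},\quad \Phi_k=h_k-l_{k+1}+2(s_k\cdot b_z-b_y).
\]
If
\begin{equation}\label{eq:chain}
\xi_{k+1}-\xi_k=-\Delta_ks_k\qquad\text{and}\qquad\Phi_k=0,
\end{equation}
then $v_{k+1}-v_k=\Delta_k$ and $\ell_{u_{k+1}}(y,z)-\ell_{u_k}(y,z)=\Delta_k\,(y-g_k(z))$.
\end{fact}
\begin{proof}
We have $v_{k+1}-v_k=h_k+l_{k+1}+s_k\cdot(\xi_{k+1}-\xi_k)=\Delta_k$. Thus $u_{k+1}-u_k=\Delta_k(1,-s_k)$, and
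\[
\ell_{u_{k+1}}(m)-\ell_{u_k}(m)=\Big(m-b-\frac{u_k+u_{k+1}}2\Big)\cdot\Delta_k(1,-s_k)=\Delta_k\Big(y-g_k(z)+\frac{\Phi_k}{2}\Big).\qedhere
\]
\end{proof}

Let $f\in\cD(K)$. A hyperplane $\Pi$ that meets the interior of $K$ is \emph{balanced} if it is orthogonal to the segment joining the centroids of its two sides. It need not bisect that segment. Choose coordinates in which $\Pi=\{y=0\}$ and the two centroids are $(-\lambda_-,0)$ and $(\lambda_+,0)$, with $\lambda_\pm>0$. The origin is then interior to $K$. Let $p_\pm$ be the probabilities of the two sides, and define
\[
\nu(dz)=f(0,z)\,dz,\qquad \eta=\int z\,d\nu,\qquad Q=\int zz^{T}d\nu-p_-p_+(\lambda_-+\lambda_+)I .
\]
Since $\nu$ has a positive density near $0$, the function $\kappa\mapsto\int(1+\kappa\cdot z)_+^2\,d\nu$ is strictly convex and coercive. Hence exactly one vector $\kappa\in\R^{n-1}$ satisfies
\begin{equation}\label{eq:kappa}
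\int z\,(1+\kappa\cdot z)_+\,d\nu=0 .
\end{equation}
If $\eta\neq0$, strict monotonicity of the gradient gives $\kappa\cdot\eta<0$. Equation \eqref{eq:kappa} says that a very thin wedge along $\Pi$, with thickness proportional to $(1+\kappa\cdot z)_+$, has its centroid at the origin.

A unit vector $e\in\R^{n-1}$, viewed as a direction parallel to $\Pi$, is \emph{nondegenerate} if the linear map
\[
\mathcal L(t,s)=\Big(-\frac{t\eta+Qs}{p_-p_+},\ e\cdot s\Big),\qquad (t,s)\in\R\times\R^{n-1},
\]
is invertible. It is an \emph{opening direction} if, in addition, $\kappa\cdot e>0$; that is, the wedge widens in the direction $e$.

\begin{thm}\label{thm:wedge}
Let $f\in\cD(K)$ have a balanced hyperplane with an opening direction $e$. There is $\varepsilon_0>0$ such that the following hold for every source density $\tilde f\in\cD(K)$ and every bias $b$ with
\[
\varepsilon\triangleq\frac1\beta+\Big|\frac b\beta-(0,e)\Big|+\|\tilde f-f\|_\infty\leq\varepsilon_0 .
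\]
\begin{enumerate}[(i)]
\item For every $N\geq1$, there is an equilibrium with exactly $N$ bins.
\item There is a quantized equilibrium with infinitely many bins.
\end{enumerate}
If $e$ is only assumed to be nondegenerate, (i) holds for $N=2$.
\end{thm}

\begin{proof}
Fix $N\geq2$, and let $D$ be the diameter of $K$. Constants $0<c<C$ will be fixed in Part-II. Small numbers $r,\rho,\varepsilon_0$ are then chosen, in this order. None of these depends on $N$. The symbol $o(1)$ denotes a quantity that tends to zero with $(\rho,\varepsilon)$. All estimates are uniform in $N$, in $k$ and in the variables below.

\medskip\noindent\underline{Part-I: The Variables}: Put $d_k=\min(k-1,N-k)$ and $w_1=w_N=1$. Call $k$ \emph{inner} if $1<k<N$. The variables are
\begin{gather*}
\theta=(t,s)\in\R\times\R^{n-1}\ \text{ with }|\theta|\leq\rho,\qquad \delta_1,\dots,\delta_{N-1}\in I_N,\\
\kappa_k\in\R^{n-1}\ \text{ with }|\kappa_k-\kappa|\leq r,\qquad w_k\in\big[(c/\beta)^{d_k},(C/\beta)^{d_k}\big]\qquad(k\text{ inner}).
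\end{gather*}
Here $I_N\subset(0,\infty)$ is a compact interval specified below. The variables range over a compact convex set. Define
\begin{gather*}
g_1(z)=t+s\cdot z,\qquad g_k(z)=g_{k-1}(z)+w_k(1+\kappa_k\cdot z)\quad(k\text{ inner}),\\
L_k(y,z)=\sum_{j<k}\delta_j\,(y-g_j(z)),\qquad B_k=\{m\in K:\ L_k(m)=\max_jL_j(m)\}\quad(1\leq k\leq N).
\end{gather*}
Let $p_k$ and $u_k=(v_k,\xi_k)$ be the probability and the centroid of $B_k$ under $\tilde f$. We will see that $p_k>0$. The functions $L_k$ have distinct $y$-slopes, so ties have measure zero, and $p_k,u_k$ are continuous in the variables. Define $s_k,h_k,l_k,\Delta_k,\Phi_k$ as in Fact~\ref{fact:chain}, and put
\[
\zeta_k=\xi_1-\sum_{j<k}\Delta_js_j .
\]

\noindent\underline{Part-II: Estimates}: For $\beta\geq2C$, the inner $w_k$ sum to at most $4C/\beta$. So the coefficients of every $g_k$ are $\theta+O(\varepsilon)$. The graphs of the $g_k$ may cross inside $K$, but the identity $L_{k+1}-L_k=\delta_k(y-g_k)$ gives the following:
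\begin{enumerate}[(a)]
\item An inner $B_k$ is contained in $\{g_{k-1}(z)\leq y\leq g_k(z)\}$.
\item If $1+\kappa\cdot z>rD$, then $g_1(z)<\dots<g_{N-1}(z)$. For such $z$, an inner $B_k$ contains every $(y,z)\in K$ with $g_{k-1}(z)\leq y\leq g_k(z)$.
\item Points of $K$ below all the graphs lie in $B_1$, and points above all of them lie in $B_N$.
\end{enumerate}
For small $r$, (b) applies on a fixed ball around $z=0$, and the origin is interior to $K$. By (c), $h_1=\lambda_-+o(1)$, $l_N=\lambda_++o(1)$, $p_1=p_-+o(1)$ and $p_N=p_++o(1)$. It follows that
\begin{equation}\label{eq:size}
c_0w_k\ \leq\ p_k,\ h_k,\ l_k\ \leq\ C_0w_k
\end{equation}
whenever these quantities are defined. This uses only that $r$, the $g_k$ and $\tilde f-f$ are small. In particular, the positive constants $c_0,C_0$ do not depend on $c$, $C$ or the $\delta_j$. Set
\[
c=\frac{c_0}{3\,\kappa\cdot e},\qquad C=\frac{2C_0}{\kappa\cdot e}.
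\]
For given $N$ and $\beta$, \eqref{eq:size} confines all $\Delta_k$ to a compact interval in $(0,\infty)$, and we take this interval as $I_N$. It also gives $\sum_k\Delta_k=O(1)$. Therefore $\zeta_k=o(1)$ for all $k$.

Next let $k$ be inner. Where $1+\kappa\cdot z<-rD$, the set $B_k$ is empty by (a). The slab $|1+\kappa\cdot z|\leq rD$, $|z|\leq D$, has volume $O(r)$, and over it $B_k$ has thickness $O(rw_k)$. Everywhere else (b) applies. Furthermore, $f(y,z)\to f(0,z)$ as $y\to0$ for almost every $z$. Dominated convergence and \eqref{eq:kappa} now give
\begin{equation}\label{eq:inner}
\frac{p_k}{w_k}(\xi_k-\zeta_k)=S(\kappa_k-\kappa)+O(r^2)+o(1),\qquad S\triangleq\int_{1+\kappa\cdot z>0}zz^Td\nu ,
\end{equation}
and $S$ is positive definite.

Finally, let $\xi_\pm(\theta)$ be the $z$-components of the centroids, under $f$, of the two sides of $\{y=t+s\cdot z\}$. Under $f$ we have $\E Z=0$ and
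\[
\E[Z;\,Y>t+s\cdot Z]=-\int z\,(t+s\cdot z)\,d\nu+o(|\theta|).
\]
Hence
\begin{equation}\label{eq:lin}
\xi_+(\theta)-\xi_-(\theta)+(\lambda_-+\lambda_+)s=-\frac{t\eta+Qs}{p_-p_+}+o(|\theta|).
\end{equation}
By (c), $\xi_1=\xi_-(\theta)+O(\varepsilon)$ and $\xi_N=\xi_+(\theta)+O(\varepsilon)$. Also, $\sum_k\Delta_k=\lambda_-+\lambda_++O(|\theta|+\varepsilon)$ and $\Phi_1/(2\beta)=e\cdot s+O(\varepsilon)$. Consequently,
\begin{equation}\label{eq:outer}
\Big(\xi_N-\zeta_N,\ \frac{\Phi_1}{2\beta}\Big)=\mathcal L\theta+o(|\theta|)+O(\varepsilon).
\end{equation}

\noindent\underline{Part-III: The Fixed Point}: Consider the continuous map
\begin{align*}
\theta'&=\theta-\mathcal L^{-1}\Big(\xi_N-\zeta_N,\frac{\Phi_1}{2\beta}\Big), &\delta_k'&=\Delta_k,\\
\kappa_k'&=\kappa_k-\frac{p_k}{w_k}S^{-1}(\xi_k-\zeta_k), & w_k'&=\frac{h_{k-1}+l_{k+1}}{2\kappa_k\cdot b_z+(h_k+l_k)/w_k}.
\end{align*}
Choose $r\leq\kappa\cdot e/4$ so small that the term $O(r^2)$ in \eqref{eq:inner} contributes at most $r/2$ to $|\kappa_k'-\kappa|$. For small $\rho$, and then small $\varepsilon_0$, \eqref{eq:inner} and \eqref{eq:outer} give $|\kappa_k'-\kappa|\leq r$ and $|\theta'|\leq\rho$.

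The denominator of $w_k'$ lies between $(\kappa\cdot e)\beta$ and $3(\kappa\cdot e)\beta$. Since $\min(d_{k-1},d_{k+1})=d_k-1$, the numerator lies between $c_0(c/\beta)^{d_k-1}$ and $2C_0(C/\beta)^{d_k-1}$. By the choice of $c$ and $C$, $w_k'$ lies in its prescribed interval. The map therefore has a fixed point, by Brouwer's theorem.

At a fixed point, $\delta_k=\Delta_k$, $\Phi_1=0$, and $\xi_k=\zeta_k$ for all $k$. For inner $k$, the equation $w_k'=w_k$ says that
\[
\Phi_k-\Phi_{k-1}=h_k+l_k+2w_k\,\kappa_k\cdot b_z-h_{k-1}-l_{k+1}=0 .
\]
Thus \eqref{eq:chain} holds for all $k$. By Fact~\ref{fact:chain}, the $u_k$ are distinct and $\ell_{u_k}-\ell_{u_1}=L_k$. So the sets $B_k$ are the encoder's best response to their own centroids, which proves (i). For $N=2$ there are no inner indices, and the condition $\kappa\cdot e>0$ is not used.

\medskip\noindent\underline{Part-IV: Infinitely Many Bins}: Let $U_N$ and $A_N$ be the action and the action set just constructed. Pass to a subsequence along which $A_N$ converges to a compact set $A$ in the Hausdorff metric. We may also assume that $(u_k,p_k)$ and $(u_{N+1-k},p_{N+1-k})$ converge for each fixed $k$.

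Almost surely $M-b$ has a unique nearest point $U$ in $A$, and then $U_N\to U$. For bounded continuous $\varphi$, the identity $\E[(M-U_N)\varphi(U_N)]=0$ passes to the limit. Hence $U$ satisfies \eqref{eq:eq}. By \eqref{eq:size}, $p_k$ and $v_{k+1}-v_k=\Delta_k$ have positive lower bounds that depend on $d_k$ but not on $N$. So the limiting actions are distinct, and each has positive probability. Their probabilities sum to one, because $\sum_{k:\,d_k>j}p_k=O(2^{-j})$ uniformly in $N$. This proves (ii).
\end{proof}

Every source has a balanced hyperplane, and a small perturbation provides an opening direction. This gives the main result.

\begin{thm}\label{thm:generic}
Let $K\subset\R^n$ be a convex body, $n\geq2$. There is an open and dense set $\mathcal G\subset\cD(K)$ with the following property. For each $f\in\mathcal G$ there is a nonempty open cone such that, for every sufficiently large bias in the cone, there exist an equilibrium with $N$ bins for every $N\geq1$ and a quantized equilibrium with infinitely many bins. The smooth members of $\mathcal G$ are dense among the smooth members of $\cD(K)$ in the $C^\infty$ topology.
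\end{thm}
\begin{proof}
The conclusion of Theorem~\ref{thm:wedge} holds on a neighborhood of $f$. It therefore suffices to show that any $f\in\cD(K)$ satisfies the hypothesis of that theorem after a suitable, arbitrarily small polynomial is added to it.

Let $\mu=\E M$, and let $\omega$ maximize $\E[(\omega\cdot(M-\mu))_+]$ over the unit sphere. The gradient $\E[M-\mu;\,\omega\cdot(M-\mu)>0]$ is then parallel to $\omega$. So the hyperplane $\Pi$ through $\mu$ with normal $\omega$ is balanced. Let $K_\pm$ be the two parts of $K$, and let $K_0=K\cap\Pi$. Consider the following linear functionals of a polynomial $P$:
\[
\int_{K_\pm}P\,dm,\qquad\int_{K_\pm}m_iP\,dm,\qquad\int_{K_0}z_iP\,dz,\qquad\int_{K_0}z_iz_jP\,dz\quad(i\leq j).
\]
They are linearly independent. Indeed, a vanishing combination is a signed measure on $K$ that annihilates all polynomials, so it is zero. Its absolutely continuous and singular parts then vanish separately, and so do all its coefficients.

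We can therefore make any small change to $\eta$, and any small symmetric change to $Q$, while keeping the probabilities and centroids of $K_\pm$ fixed. Make $\eta\neq0$ and $Q$ invertible. Then $\kappa\neq0$, and we can choose a unit vector $e$ with $\kappa\cdot e>0$ and $e\cdot Q^{-1}\eta\neq0$. The second condition makes $\mathcal L$ invertible, so $e$ is an opening direction.
\end{proof}

The wedges benefit both players. Write $J^{d,N}$ for the decoder cost in the equilibrium of Theorem~\ref{thm:wedge} with $N$ bins.

\begin{prop}\label{prop:cost}
In Theorem~\ref{thm:wedge}, let $\tilde f=f$ and $b=\beta(0,e)$. The equilibria can be chosen so that, as $\beta\to\infty$ and uniformly in $3\leq N\leq\infty$,
\[
J^{d,2}-J^{d,N}=\frac{\lambda_-\lambda_+(\lambda_-+\lambda_+)}{2\beta\,\kappa\cdot e}\int(1+\kappa\cdot z)_+\,d\nu+o(1/\beta).
\]
\end{prop}
\begin{proof}
Let $r$ and $\rho$ tend to zero slowly as $\beta\to\infty$. It suffices to treat finite $N$ uniformly. Put $\lambda=\lambda_-+\lambda_+$ and $\bar g=\sum\Delta_kg_k/\sum\Delta_k$, and let $\bar\theta=(\bar t,\bar s)$ be the coefficients of $\bar g$.

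Let $N\geq3$. Then $\Delta_1\to\lambda_-$ and $\Delta_{N-1}\to\lambda_+$, and the other $\Delta_k$ sum to $O(1/\beta)$. The equations $\Phi_1=\Phi_{N-1}=0$ give $2\beta s_1\cdot e\to-\lambda_-$ and $2\beta s_{N-1}\cdot e\to\lambda_+$. If $W$ denotes the sum of the inner $w_k$, it follows that
\begin{equation}\label{eq:first}
2\beta W\kappa\cdot e\to\lambda,\qquad 2\beta\,\bar s\cdot e\to\lambda_+-\lambda_- .
\end{equation}
The upper boundary of $B_1$ is $\min_k\big(\sum_{j\leq k}\Delta_jg_j/\sum_{j\leq k}\Delta_j\big)=\min(g_1,\bar g)+O(\beta^{-2})$. Likewise, the lower boundary of $B_N$ is $\max(g_{N-1},\bar g)+O(\beta^{-2})$. So the inner bins occupy a layer below the graph of $\bar g$ and a layer above it, of thicknesses
\[
\frac{\lambda_+}{\lambda}W(1+\kappa\cdot z)_++o(1/\beta)\qquad\text{and}\qquad\frac{\lambda_-}{\lambda}W(1+\kappa\cdot z)_++o(1/\beta),
\]
respectively. By \eqref{eq:kappa}, both layers have $z$-moment $o(1/\beta)$. Hence $\xi_N-\xi_1=\xi_+(\bar\theta)-\xi_-(\bar\theta)+o(1/\beta)$. Combining $\xi_N-\xi_1+\sum\Delta_ks_k=0$ with \eqref{eq:lin} and \eqref{eq:first}, we get
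\[
\mathcal L\bar\theta=\Big(0,\frac{\lambda_+-\lambda_-}{2\beta}\Big)+o(|\bar\theta|+1/\beta).
\]
For $N=2$ the same relation follows directly from \eqref{eq:chain} and \eqref{eq:lin}. So $\bar\theta$ is independent of $N$ up to $o(1/\beta)$, and the two-cell partition with boundary $\bar g$ has cost $J^{d,2}+o(1/\beta)$.

The inner actions tend to the origin. Reassigning the lower layer to the inner bins therefore saves $\lambda_-^2+o(1)$ per unit of probability, and reassigning the upper layer saves $\lambda_+^2+o(1)$. Updating the two outer centroids changes the cost by $O(\beta^{-2})$. The total saving is $\lambda_-\lambda_+W\int(1+\kappa\cdot z)_+d\nu+o(1/\beta)$, and \eqref{eq:first} completes the proof.
\end{proof}

In Theorem~\ref{thm:wedge} the bias is large and two bins carry most of the probability. Neither feature is necessary for a robust failure of the bound. Let $B\subset\R^{n-1}$ be a convex body, and let $\kappa\neq0$ satisfy $1+\kappa\cdot z>0$ on $B$ and $\int_Bz(1+\kappa\cdot z)\,dz=0$. Any positive nonconstant affine function on a convex body takes this form after moving the origin and multiplying by a constant. Put
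\[
K_\varepsilon=\{(y,z):\ z\in B,\ |y|\leq\varepsilon(1+\kappa\cdot z)\}.
\]

\begin{thm}\label{thm:thin}
Let $\varepsilon>0$ be sufficiently small, and let $f\in\cD(K_\varepsilon)$ satisfy $\max f\leq(1+\varepsilon)\min f$ on $K_\varepsilon$. For every bias with $|b_y|\leq\varepsilon\,\kappa\cdot b_z$ and every $N\geq1$, there is an equilibrium with $N$ bins, each of probability $O(\varepsilon+\beta^{1/2}+1/N)$. The threshold for $\varepsilon$ and the implied constant depend only on $B$ and $\kappa$.
\end{thm}
\begin{proof}
Take as variables $-\varepsilon=t_0\leq t_1\leq\dots\leq t_N=\varepsilon$ and vectors $q_1,\dots,q_N$ with $|q_k|\leq r$, where $r$ is small. Put
\[
w_k=t_k-t_{k-1},\qquad\bar q=\frac1{2\varepsilon}\sum_kw_kq_k,\qquad\kappa_k=\kappa+q_k-\bar q .
\]
Let $g_0=-\varepsilon(1+\kappa\cdot z)$ and $g_k=g_{k-1}+w_k(1+\kappa_k\cdot z)$. These functions are ordered on $B$, and $g_N=-g_0$. Let $p_k$ and $u_k=(v_k,\xi_k)$ be the probability and the centroid of the region between $g_{k-1}$ and $g_k$. The substitution $y=g_{k-1}(z)+\tau w_k(1+\kappa_k\cdot z)$, $0\leq\tau\leq1$, extends $u_k$ continuously to $w_k=0$. In the notation of Fact~\ref{fact:chain}, it also gives
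\begin{equation}\label{eq:thin}
\xi_k=S(q_k-\bar q)+O(r^2+\varepsilon),\qquad h_k,\ l_k=\tfrac12w_k\,(1+O(r+\varepsilon)),
\end{equation}
where now $S=\int_Bzz^Tdz\big/\int_B(1+\kappa\cdot z)\,dz$. Define $\zeta_k$ by $\zeta_{k+1}=\zeta_k-\Delta_ks_k$ and $\sum p_k\zeta_k=\E Z$. Then $\zeta_k=O(\varepsilon)$.

Let $q_k'=q_k-\bar q-S^{-1}(\xi_k-\zeta_k)$. By \eqref{eq:thin}, $|q_k'|\leq r$ if $r$ is a large fixed multiple of $\varepsilon$ and $\varepsilon$ is small. Let $t'$ be the Euclidean projection of $(t_k-\Phi_k)_{0<k<N}$ onto the simplex of admissible $t$. Brouwer's theorem gives a fixed point. There $\xi_k-\zeta_k=-S\bar q$ for all $k$. Averaging with the weights $p_k$ gives $\bar q=0$, so $\xi_k=\zeta_k$.

Suppose that $w_i=\dots=w_j=0$ is a maximal run of zeros. Put $x=s_j\cdot b_z-b_y=s_{i-1}\cdot b_z-b_y$. If $j<N$, then $t_j$ can be increased within the simplex, so $0\leq\Phi_j=2x-l_{j+1}$ and $x>0$. If $j=N$, then $x=\varepsilon\kappa\cdot b_z-b_y\geq0$. In the same way, $x<0$ if $i>1$, and $x\leq0$ if $i=1$. Since $i=1$ and $j=N$ cannot both hold, this is a contradiction. Thus all $w_k$ are positive and all $\Phi_k$ vanish. By Fact~\ref{fact:chain}, we have an equilibrium with $N$ bins.

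Let $W=\max_kw_k/\varepsilon$. From $\Phi_k=0$ and \eqref{eq:thin}, $|w_{k+1}-w_k|\leq C\varepsilon(\varepsilon W+\beta)$ for a constant $C$. So at least $\min\{N,\,W/(2C(\varepsilon W+\beta))\}$ of the $w_k$ are at least $\varepsilon W/2$. Since $\sum w_k=2\varepsilon$, this forces $W=O(1/N+\varepsilon+\beta^{1/2})$. Finally, $p_k=O(W)$.
\end{proof}

\section{Planar Sources}\label{sec:plane}

In this section $n=2$ and $b=\beta e$ for a unit vector $e$. We use coordinates $(y,z)$ in which $e$ points upward and $\E Z=0$. Actions are written $a=(v,\zeta)$.

Let $f\in\cD(K)$, let $[y_-,y_+]$ be the projection of $K$ on the $y$-axis, and put
\[
H(y)=\E[Z;\,Y\leq y].
\]
On $(y_-,y_+)$ this function has the continuous derivative $H'(y)=\int zf(y,z)\,dz$. Call $(f,e)$ \emph{regular} if
\begin{enumerate}
\item[(R1)] no leftmost or rightmost point of $K$ lies on the line $z=0$, and
\item[(R2)] $H'\neq0$ at every zero of $H$ in $(y_-,y_+)$.
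\end{enumerate}
By (R1), $H$ does not vanish at interior points close to $y_\pm$. So it has finitely many zeros in $(y_-,y_+)$, and the signs of $H'$ at these zeros alternate. The three cases below are therefore exhaustive.

\begin{thm}\label{thm:tri}
Let $(f,e)$ be regular. For all sufficiently large $\beta$, the following hold.
\begin{enumerate}[(i)]
\item If $H$ has no zero in $(y_-,y_+)$, every equilibrium has one bin.
\item If $H$ has exactly one zero $y^*$ there and $H'(y^*)>0$, there is an equilibrium with two bins and none with more.
\item If $H$ has a zero $y^*$ there with $H'(y^*)<0$, there is an equilibrium with $N$ bins for every $N$, and a quantized equilibrium with infinitely many bins.
\end{enumerate}
For all but countably many directions $e$, the densities $f$ for which $(f,e)$ is regular form an open and dense subset of $\cD(K)$.
\end{thm}

\begin{proof}
\underline{Part-I: Existence}: If $H(y^*)=0$, the line $\{y=y^*\}$ is balanced and $\eta=H'(y^*)$. The map $\mathcal L$ is invertible because $\eta\neq0$, and $\kappa$ has the sign opposite to that of $\eta$. Theorem~\ref{thm:wedge} gives (iii) and the two-bin equilibrium in (ii).

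\medskip\noindent\underline{Part-II: Location of the Boundaries}: Consider arbitrary equilibria with at least two actions, along a sequence $\beta\to\infty$. Let $D$ be the diameter of $K$ and $\delta=D^2/\beta$. Since $A\subset K$, \eqref{eq:sep} gives $|\zeta-\zeta'|\leq(D/\beta)|v-v'|$ for any two actions once $\beta\geq D$. So the actions are strictly ordered by $v$. Since their mean height is zero, they all satisfy $|\zeta|\leq\delta$. If $m\in C_a$ and $m'\in C_{a'}$, then $(m'-m)\cdot(a'-a)\geq0$. When $m,m'\in K$ and $v<v'$, this implies $y\leq y'+\delta$.

Split $A$ into a nonempty left part $A^-$ and a nonempty right part $A^+$. Let $\tau$ be the supremum of $y$ over the sets $K\cap C_a$, $a\in A^-$. Then, almost surely,
\[
\{Y<\tau-\delta\}\subset\{U\in A^-\}\subset\{Y\leq\tau\}.
\]
The centroid condition gives $|\E[Z;\,U\in A^-]|\leq\delta$, so $H(\tau)=O(\delta)$. Since $a\in C_a$, we also have $v\leq\tau\leq v'+\delta$ for $a\in A^-$ and $a'\in A^+$. By (R1) and $|\zeta|\leq\delta$, the abscissas of the actions stay away from $y_\pm$, and so does $\tau$. Hence $\tau$ is within $o(1)$ of an interior zero of $H$, uniformly over all splits. This proves (i).

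\medskip\noindent\underline{Part-III: No Third Bin}: In case (ii), suppose that there are \emph{middle} actions besides the leftmost action $a_L$ and the rightmost action $a_R$. By Part-II, the middle actions, and their cells within $K$, lie in a strip $|y-y^*|\leq o(1)$. Also $v_L\to v_-\triangleq\E[Y|Y<y^*]<y^*$, and $K\cap C_{a_L}$ contains a point $(y,z)$ with $y\to y^*$. At this point, the inequality $\ell_a\leq\ell_{a_L}$ for a middle action $a$ reads
\[
\Big(y-\frac{v+v_L}2\Big)(v-v_L)\ \leq\ \Big(\beta+\frac{\zeta+\zeta_L}2-z\Big)(\zeta-\zeta_L).
\]
The left side tends to $(y^*-v_-)^2/2>0$. So for large $\beta$, every middle action has $\zeta>\zeta_L$. In the same way, $\zeta>\zeta_R$. It follows that the set
\[
V=\bigcup_{a\text{ middle}}\{\ell_a>\max(\ell_{a_L},\ell_{a_R})\}
\]
is mapped into itself by upward translations.

Almost surely, $M\in V$ if and only if $U$ is a middle action. This event has positive probability, because the middle actions form a nonempty relatively open subset of $A$. Restricting a vertical chord to an upper part cannot lower its mean height. Therefore
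\[
\liminf_{\beta\to\infty}\E[Z|M\in V]\ \geq\ \frac{H'(y^*)}{\int f(y^*,z)\,dz}>0 .
\]
But the centroid condition gives $\E[Z|M\in V]\leq\delta\to0$. This contradiction proves (ii).

\medskip\noindent\underline{Part-IV: Genericity}: For all but countably many $e$, $K$ has a single leftmost point and a single rightmost point. Then (R1) says that $e\cdot\E M$ avoids two given values, which is an open and dense condition. Given (R1), the interior zeros of $H$ lie in a compact interval $I\subset(y_-,y_+)$. The same $I$ serves for all densities in $\cD(K)$ with a nearby value of $e\cdot\E M$. Openness follows, since $H$ depends continuously on $f$ in $C^1(I)$.

For density, take a smooth function $P$ supported in the interior of $K$, away from $I\times\R$. Choose it so that $\int P=0$, and so that $\int zP$ equals $1$ on the left of $I$ and $-1$ on the right. Replacing $f$ by $f+tP$ preserves $\E Z$ and adds $t$ to $H$ on $I$. By Sard's theorem, (R2) holds for almost every small $t$.
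\end{proof}

For example, take the uniform source on the triangle $|m_1|\leq m_2\leq1$ and $e=(0,1)$. Then $H'(y)=(1-|y|)(3|y|-1)/6$, and $0$ is the only interior zero of $H$. A large bias in the direction $e$ allows infinitely many bins, whereas a large bias in the direction $-e$ allows only two. For the uniform square, the two bins of \cite{Semirat} can be replaced by any number when the bias is large.

\begin{cor}
Let $M$ be uniform on a square, and let $e$ be parallel to no side and no diagonal. For all sufficiently large $\beta$, there is an equilibrium with $N$ bins for every $N$, and a quantized equilibrium with infinitely many bins.
\end{cor}
\begin{proof}
By symmetry, take $K=[-1,1]^2$, $e=(-\sin\phi,\cos\phi)$ with $0<\phi<\pi/4$, and $y=m_1\cos\phi+m_2\sin\phi$. The midpoint of the chord at $y$ has height $-y\tan\phi$ for $0\leq y\leq\cos\phi-\sin\phi$. From there the height is affine in $y$, and it reaches $\cos\phi-\sin\phi>0$ at $y_+$. So on $(0,y_+)$ the derivative $H'$ is first negative and then positive, and $H(y_+)=0$. The function $H$ is even, and $\int H=-\E[YZ]=0$. Hence $H(0)>0$, and $H$ has a zero at which $H'<0$. Part-I above applies.
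\end{proof}

We now turn to the question of quantization, for a bias of any size. We consider two settings. In the first, $K$ is a convex body with piecewise $C^\infty$ boundary, and $f$ belongs to $\cD^\infty(K)$. This is the set of densities in $\cD(K)$ that agree on $K$ with a $C^\infty$ function on $\R^2$, with the $C^\infty$ topology on $K$. In \eqref{eq:flat} below, $f$ stands for such an extension. In the second setting, $K=\R^2$ and $f$ is a nondegenerate Gaussian density.

\begin{prop}\label{prop:flat}
In either setting, suppose that some equilibrium is not quantized. Then there are numbers $y_0,\zeta$ and functions $\alpha_-<\alpha_+$ near $y_0$, with $\{y_0\}\times(\alpha_-(y_0),\alpha_+(y_0))\subset K$, such that
\begin{equation}\label{eq:flat}
G(y)=\int_{\alpha_-(y)}^{\alpha_+(y)}(z-\zeta)f(y,z)\,dz
\end{equation}
vanishes at $y_0$ together with all its derivatives. Here $\alpha_+$ is either a smooth arc of the upper boundary of $K$ ($+\infty$ if $K=\R^2$), or a polynomial of degree at most two that exceeds $\beta+\zeta$ on all of $\R$. Likewise, $\alpha_-$ is either a smooth arc of the lower boundary ($-\infty$ if $K=\R^2$), or a polynomial of degree at most two that is less than $\beta+\zeta$ on all of $\R$.
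\end{prop}

\begin{proof}
\underline{Part-I: Vertical Cells}: By \eqref{eq:sep}, two actions with $|\zeta-\zeta'|\leq\beta$ satisfy
\begin{equation}\label{eq:quad}
|\zeta-\zeta'|\leq(v-v')^2/\beta .
\end{equation}
So the part of $A$ in the strip $T_j=\{j\beta/2\leq z\leq j\beta/2+\beta\}$, $j\in\mathbb Z$, is the graph of a function $\zeta_j$ over a closed set $F_j\subset\R$. Every action is interior to some strip.

Let $A_0$ be the set of actions that are not limits of actions both from the left and from the right. A subset of $\R$ has only countably many points that are isolated on one side, so $A_0$ is countable. Let $a\in A\setminus A_0$ and $m\in C_a$. Then $(m-b-a)\cdot(a'-a)\leq|a'-a|^2/2$ for all $a'\in A$. Divide by $|a'-a|$, let $a'\to a$ from each side, and use \eqref{eq:quad}. This shows that $C_a$ lies on the vertical line through $a$.

Since the equilibrium is not quantized, there is $j$ such that $U\in(A\setminus A_0)\cap\operatorname{int}T_j$ with positive probability. Write the actions in this set as $a(y)=(y,\zeta_j(y))$, $y\in F$, and their cells as $\{y\}\times I(y)$. Up to a null set, the event in question is $\{Y\in F,\ Z\in I(Y)\}$, and on it $Y$ is a function of $U$. Let $K_y$ be the vertical section of $K$. The centroid condition and Fubini's theorem give
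\begin{equation}\label{eq:needle}
\int_{I(y)\cap K_y}(z-\zeta_j(y))f(y,z)\,dz=0
\end{equation}
for almost every $y\in F$. So there is a set $F'\subset F$ of positive measure on which \eqref{eq:needle} holds and $I(y)\cap K_y$ has positive length. Removing a null set, we may assume that each $y\in F'$ is a density point of $F_j$, and that the upper and lower boundaries of $K$ are smooth graphs near $y$.

\medskip\noindent\underline{Part-II: The Ends of the Cells}: Let $y\in F'$ and $a=a(y)=(y,\zeta)$. For an action $a'$ with $\zeta'\neq\zeta$, put
\[
\Lambda(a,a')=\beta+\zeta+\frac{|a'-a|^2}{2(\zeta'-\zeta)} .
\]
The interval $I(y)$ is defined by the constraints $z\leq\Lambda(a,a')$ for $\zeta'>\zeta$ and $z\geq\Lambda(a,a')$ for $\zeta'<\zeta$.

Since $y$ is a density point, a point $v\in F_j$ close to $y$ can be joined to $y$ by a monotone chain in $F_j$ with steps $o(|v-y|)$. Summing \eqref{eq:quad} along the chain gives $\zeta_j(v)-\zeta_j(y)=o((v-y)^2)$. Hence $|\Lambda(a,a')|\to\infty$ as $a'\to a$. The same is true as $|a'|\to\infty$, and as $\zeta'\to\zeta$ with $a'$ away from $a$. Since $A$ is closed, every finite endpoint of $I(y)$ equals $\Lambda(a,a')$ for some action $a'$. The corresponding point lies in $C_{a'}$. By Part-I, either $a'\in A_0$, or $a'=(y,\zeta_i(y))$ for some $i$.

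Each endpoint of $I(y)\cap K_y$ is therefore of one of countably many types:
\begin{itemize}
\item it lies on the boundary of $K$, or is infinite;
\item it equals $\Lambda(a(y),a')$ for a given $a'\in A_0$;
\item it equals $\beta+(\zeta_j(y)+\zeta_i(y))/2$ for a given $i$.
\end{itemize}
Choose an uncountable set $F''\subset F'$ on which the types of both endpoints are fixed. Keeping only its condensation points, we may assume that $F''$ has no isolated points.

\medskip\noindent\underline{Part-III: Differentiation}: Let $\pi(y)$ be the vector formed by $\zeta_j(y)$ and the at most two other heights $\zeta_i(y)$ that occur. On $F''$, equation \eqref{eq:needle} has the form $\Gamma(y,\pi(y))=0$, where $\Gamma$ is a fixed function that is smooth near these points. By \eqref{eq:quad}, $|\pi(y)-\pi(y')|=O(|y-y'|^2)$. Difference quotients within $F''$ therefore give $(\partial_y\Gamma)(y,\pi(y))=0$ on $F''$. The same argument applies to $\partial_y\Gamma$, and by induction $(\partial_y^k\Gamma)(y,\pi(y))=0$ on $F''$ for all $k$. Fix $y_0\in F''$ and take $G(y)=\Gamma(y,\pi(y_0))$. With the heights frozen in this way, the endpoints have the stated form.
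\end{proof}

\begin{thm}\label{thm:quant}
\begin{enumerate}[(i)]
\item Let $K\subset\R^2$ be a convex body with piecewise $C^\infty$ boundary. There is a residual set of densities in $\cD^\infty(K)$ for which, for every $b\neq0$, every equilibrium is quantized. Moreover, for any $f\in\cD^\infty(K)$, the density proportional to $f+P$ has this property for Lebesgue-almost every polynomial $P$ of degree at most $10$ with $f+P>0$ on $K$.
\item A nondegenerate Gaussian source on $\R^2$ has a non-quantized equilibrium for $b\neq0$ if and only if $b$ is an eigenvector of its covariance matrix.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Proposition~\ref{prop:flat} does not use the normalization $\E Z=0$, so we keep the origin fixed here. Its data are the angle of $e$, the numbers $y_0$ and $\zeta$, and at most six polynomial coefficients. Subject to $\alpha_-(y_0)<\alpha_+(y_0)$, these data $\omega$ range over finitely many manifolds $\Omega$ of dimension at most $9$. Put
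\[
\mathcal J(\omega,f)=\big(G(y_0),G'(y_0),\dots,G^{(9)}(y_0)\big)\in\R^{10}.
\]
This is smooth in $\omega$ and linear in $f$. Let $\mathcal P$ be the space of polynomials of degree at most $10$. If $f$ is replaced by $(y-y_0)^k(z-\zeta)$, $0\leq k\leq9$, then $G$ vanishes to order exactly $k$ at $y_0$. Thus $\mathcal J(\omega,\cdot)$ maps $\mathcal P$ onto $\R^{10}$. The set $\{(\omega,P):\ \mathcal J(\omega,f+P)=0\}$ is therefore a manifold of dimension less than $\dim\mathcal P$, and its projection to $\mathcal P$ has measure zero. By Proposition~\ref{prop:flat}, this proves the assertion about polynomials.

The data $\omega$ whose segment at $y_0$ lies in $K$ form a countable union of compact sets. For such $\omega$, $\mathcal J(\omega,f)$ depends only on the restriction of $f$ to $K$, and it is jointly continuous. For each of these compact sets, the densities for which $\mathcal J(\cdot,f)$ has a zero in the set form a closed subset of $\cD^\infty(K)$. This subset has empty interior by the previous paragraph. The complement of the union of these subsets is the required residual set.

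(ii) Assume that $\E M=0$. Given $Y=y$, the variable $Z$ is Gaussian with mean $cy$ and a fixed variance, and $c=0$ exactly when $b$ is an eigenvector. If $c=0$, then $U=(Y,0)$ satisfies \eqref{eq:eq}, as in \cite{SYG,KGY}.

Now let $c\neq0$. After a reflection we may take $c>0$. Suppose that there is a non-quantized equilibrium. The function $G$ in \eqref{eq:flat} is real analytic on $\R$, so it vanishes identically. That is,
\[
\E[Z\,|\,Y=y,\ \alpha_-(y)<Z<\alpha_+(y)]=\zeta\qquad\text{for all }y\in\R .
\]
If $\alpha_+$ is not a finite constant, it is $+\infty$ or grows quadratically, while $\alpha_-$ is bounded above. Then $\alpha_\pm(y)-cy\to\pm\infty$ as $y\to+\infty$. So the left side is $cy+o(1)$, a contradiction. If $\alpha_-$ is not a finite constant, let $y\to-\infty$ instead. If both are finite constants, the left side is strictly increasing in $y$, because the conditional densities have a strictly monotone likelihood ratio. This is again a contradiction.
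\end{proof}

\section{Concluding Remarks}

The two parts of the Crawford--Sobel theorem behave differently for vector sources. The bound on the number of bins fails, on an open set of biases, for generic sources on any convex body of dimension at least two. Quantization persists for generic smooth planar sources. By Theorems~\ref{thm:generic} and~\ref{thm:quant}, a residual set of these planar sources has both properties. Like the scalar exponential and Gaussian sources of \cite{bins}, they have only quantized equilibria and yet allow every number of bins for suitable biases, although their support is bounded.

Three questions remain open. First, we have proved generic quantization only in the plane; in higher dimensions, cells of probability zero need not be parallel segments. Second, Proposition~\ref{prop:cost} ranks the equilibria with three or more bins above the two-bin equilibrium, but not among themselves. So we do not know whether the infinite one is the most informative, as it is for the exponential source with a positive bias. Third, for small biases we have shown the failure of the bound only for the sources of Theorem~\ref{thm:thin}, and it would be interesting to know how common it is.

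\end{document}
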